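# Subdifferentials of the higher conjugates of a function in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a function on a Banach space $X$ whose conjugate is subdifferentiable at $x^*$, and let $S_1,S_2,\dots$ be the subdifferentials of $f^*,f^{***},\dots$ at this same point. We prove that $\dim S_{n+1}=\sum_j\binom nj d_j$ for some $d_j\in\{0,1,\dots,\infty\}$. In particular, if $S_1$ is finite-dimensional and $S_1=\dots=S_m\ne S_{m+1}$, then $\dim S_{n+1}\ge\dim S_1+\binom nm$ for all $n$. When $X$ contains $c_0$, every sequence $(d_j)$ occurs, so the bound is sharp. For such $X$ we also determine, up to affine homeomorphism, all the sequences $(S_n)$ of norm-compact sets that occur. In these spaces, the primal data from which the main formula of Correa and Hantoute recovers $S_1$ do not determine $S_{m+1}$, even when $S_1,\dots,S_m$ are known.

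**Key words.** Conjugate function, subdifferential, higher duals, exposed points, cosimplicial convex sets.

**Mathematics Subject Classification (2020):** 46B10, 46B20, 49N15, 52A07.

## 1 Introduction

The purpose of this paper is to find out how much of the description of $\partial f^*$ given by Correa and Hantoute [3] survives when conjugation is repeated. For any function $f$ on a Banach space $X$, their main formula builds $S_1=\partial f^*(x^*)\subset X^{**}$ from subsets of $X$ attached to the nominal point $x^*$. Norm closures of these subsets give $X\cap S_1$, and weak\* closures in the bidual give all of $S_1$ [3, Remark 5]. One may hope that further closures give the subdifferentials $S_2,S_3,\dots$ of the third, fifth and later conjugates at $x^*$. We show that their $\varepsilon$-subdifferential formula extends in this way at interior points of $\operatorname{dom}f^*$, whereas their main formula does not.

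Our main results measure what is lost. In every Banach space, the dimensions of the sets $S_n$ obey a binomial law, which forces them to grow at least like $n^m/m!$ if they first increase between $S_m$ and $S_{m+1}$. In spaces containing $c_0$, this law is the only restriction on the dimensions. In the same spaces, the only restriction on the shapes of norm-compact sets $S_n$ comes from the canonical maps between the higher duals.

The earlier work closest to ours concerns the first few duals. The weak\* density of a subdifferential in its bidual counterpart is studied in [8, 2]. Dixmier [5] found segments in the unit sphere of the fourth dual of every nonreflexive space; see [12] for higher duals. Extreme points that are lost in the second dual are studied in [13], and Dutta and Rao [7] gave points that remain extreme in the second dual but not in the fourth. Godefroy and Rao [9] constructed a point that remains exposed in the fourth dual and is not extreme in the sixth. One consequence of our results is an example of this kind for every order.

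Section 2 contains the statements. Theorem 3 is the binomial law, Corollary 4 is the lower bound, and Theorems 5 and 7 describe what can be realized. Section 3 compares them with previous results, and the three theorems are proved in Section 4.

All Banach spaces are real, $B_X$ is the closed unit ball of $X$, and $\theta$ is the null vector. We put $X_0:=X$ and $X_{n+1}:=X_n^{**}$. By means of the canonical embeddings $j_Z:Z\to Z^{**}$ we write $X_0\subset X_1\subset\cdots$ and $X^*\subset X_1^*\subset\cdots$. For a bounded linear operator $T:X\to Y$, the adjoint of order $2n$ is denoted by $T^{[n]}:X_n\to Y_n$. As in [4], we set
$$R(X):=X^{**}/X,\qquad R^0(X):=X,\qquad R^{j+1}(X):=R(R^j(X)).$$

For a convex set $C\subset X$, let $C^{[0]}$ be its norm closure, and let $C^{[n+1]}$ be the weak\* closure of $C^{[n]}$ in $X_{n+1}$. The theorems of Mazur and Goldstine and the weak\* continuity of adjoints give
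$$C^{[n+1]}\cap X_n=C^{[n]},\qquad B_X^{[n]}=B_{X_n},\qquad T^{[n]}(C^{[n]})\subset (TC)^{[n]}.\tag{1}$$
If $C,D$ are bounded and convex and $n\ge1$, weak\* compactness gives
$$T^{[n]}(C^{[n]})=(TC)^{[n]},\qquad (C+D)^{[n]}=C^{[n]}+D^{[n]}.\tag{2}$$
For $C\neq\emptyset$, $\operatorname{par}C$ is the linear span of $C-C$, and $\dim C:=\dim\operatorname{par}C$. Dimensions take values in $\overline{\mathbb N}:=\{0,1,\dots,\infty\}$. We write $\mathrm I_C$, $\sigma_C$ and $\mathrm N_C$ for the indicator function, the support function and the normal cone. The symbol $\overline{\operatorname{co}}$ denotes the norm-closed convex hull of a set or of a function.

The conjugate of $f:X\to\overline{\mathbb R}$ is $f^*(x^*):=\sup_x\{\langle x,x^*\rangle-f(x)\}$, and $f^{*n}$ is the result of $n$ conjugations, each one passing to the next dual space. For $\varepsilon\ge0$ and $f(x)\in\mathbb R$,
$$\partial_\varepsilon f(x):=\{x^*\in X^*\mid f(x)+f^*(x^*)\le\langle x,x^*\rangle+\varepsilon\}.$$
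This set is empty by convention if $f(x)\notin\mathbb R$, and $\partial f:=\partial_0f$.

## 2 Subdifferentials of the higher conjugate functions

The following sets are the subject of the paper.

**Definition 1** *Let $f:X\to\overline{\mathbb R}$ and $x^*\in X^*$ satisfy $f^*(x^*)\in\mathbb R$. We put*
$$S_0(f,x^*):=X\cap\partial f^*(x^*),\qquad S_n(f,x^*):=\partial f^{*(2n-1)}(x^*)\subset X_n\quad(n\ge1),$$
*and we write $S_n$ when $f$ and $x^*$ are understood.*

Thus $S_n(f,\theta)$ is the set of minimizers of $f^{*2n}$ for $n\geq 1$. If $U$ is the unit ball of an equivalent norm, then $S_n(\mathrm I_U,x^*)$ is the face of $U^{[n]}$ on which $x^*$ attains its supremum.

We recall the main formula of [3], for comparison only. For $x^*\in L\subset X^*$, the set $(\partial^r_Lf)^{-1}(x^*)$ consists of the points $x\in X$ for which some net $(x_\alpha)\subset X$ satisfies
$$\langle x_\alpha,x^*\rangle-f(x_\alpha)\to f^*(x^*),\qquad \langle x_\alpha-x,y^*\rangle\to0\quad\text{for all }y^*\in\overline{\operatorname{par}}(L\cap\operatorname{dom}f^*).$$

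**Proposition 1** [3, Theorem 3 and Remark 1] *If $f^*(x^*)\in\mathbb R$, then*
$$S_1=\bigcap_L\Big(\operatorname{co}\big\{(\partial_L^rf)^{-1}(x^*)+X\cap \mathrm N_{L\cap\operatorname{dom}f^*}(x^*)\big\}\Big)^{[1]},$$
*where $L$ runs over the finite-dimensional subspaces of $X^*$ that contain $x^*$.*

At interior points, the companion formula [3, Theorem 5] extends to all orders by standard arguments.

**Proposition 2** *If $f^*(x^*)\in\mathbb R$, then for every $n\ge0$,*
$$S_n=\bigcap_{\varepsilon>0}H_\varepsilon^{[n]},\qquad\text{where } H_\varepsilon:=(\partial_\varepsilon\overline{\operatorname{co}}f)^{-1}(x^*).\tag{3}$$
*In particular, $S_{n+1}\cap X_n=S_n$. If $x^*$ lies in the norm interior of $\operatorname{dom}f^*$, then also*
$$S_n=\bigcap_{\varepsilon>0}\big(\operatorname{co}(\partial_\varepsilon f)^{-1}(x^*)\big)^{[n]}.\tag{4}$$

**Proof.** By (1) we may suppose $n\ge1$. Put $u:=f-x^*+f^*(x^*)$ and $h:=\overline{\operatorname{co}}\,u$. Then $\inf u=\inf h=0$, $H_\varepsilon=\{h\le\varepsilon\}$ and $S_n=\{h^{*2n}\le0\}$.

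By the Fenchel–Moreau theorem for the pair $(X^{**},X^*)$, the epigraph of $h^{**}$ is the weak\* closure of that of $h$. Hence $\inf h^{**}=0$ and
$$\{h^{**}<\varepsilon\}\subset H_\varepsilon^{[1]}\subset\{h^{**}\le\varepsilon\}.$$
The first set is nonempty, so by convexity it is norm dense in the last. Thus $H_\varepsilon^{[1]}=\{h^{**}\le\varepsilon\}$. Iteration gives $H^{[n]}_\varepsilon=\{h^{*2n}\le\varepsilon\}$, and (3) follows.

If $x^*$ is an interior point, then $f^*$ is bounded above near $x^*$, so $u\ge\rho\|\cdot\|-c$ for some $\rho,c>0$. Put $A_\varepsilon:=\operatorname{co}\{u\le\varepsilon\}\subset H_\varepsilon$. A point at which $h<\varepsilon^2$ is a limit of convex combinations $\sum\lambda_ix_i$ with $\sum\lambda_iu(x_i)<\varepsilon^2$. In such a combination, the indices with $u(x_i)>\varepsilon$ have total weight at most $\varepsilon$, and they contribute at most $(\varepsilon^2+c\varepsilon)/\rho$ to $\sum\lambda_i\|x_i\|$. Replacing these $x_i$ by a point of $\{u\le\varepsilon\}$ moves the combination by at most $\eta(\varepsilon):=2\varepsilon(\varepsilon+c)/\rho$. By (2) and (3),
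$$S_n\subset A_\delta^{[n]}+\eta(\varepsilon)B_{X_n}\qquad(0<\varepsilon\le\delta).$$
Letting $\varepsilon\to0$ proves (4). ■

Our first main result holds in every Banach space. Its proof, like those of Theorems 5 and 7, is given in Section 4.

**Theorem 3** *Let $f:X\to\overline{\mathbb R}$ be any function, and let $\partial f^*(x^*)\ne\emptyset$. Then there are $d_0,d_1,\ldots\in\overline{\mathbb N}$, with $d_j\le\dim R^j(X)$, such that*
$$\dim S_{n+1}=\sum_{j=0}^n\binom nj d_j\qquad\text{for all }n\ge0.\tag{5}$$

The later the subdifferentials begin to grow, the faster they must do so.

**Corollary 4** *Suppose that $\partial f^*(x^*)$ is nonempty and of finite dimension $d$, and that $S_1=\dots=S_m\ne S_{m+1}$ for some $m\ge1$. Then $R^m(X)\ne\{\theta\}$ and*
$$\dim S_{n+1}\ge d+\binom nm\qquad\text{for all }n\ge0.$$

**Proof.** From (5) with $n<m$ we get $d_0=d$ and $d_j=0$ for $0<j<m$. If $d_m$ were $0$, then $S_{m+1}$ would have dimension $d$, and so the same affine hull as $S_m$. This would give $S_{m+1}=S_{m+1}\cap X_m=S_m$. Hence $d_m\ge1$, and Theorem 3 yields both conclusions. ■

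In two classes of spaces, Theorem 3 has an exact converse.

**Theorem 5** *Let $d_0,d_1,\ldots\in\overline{\mathbb N}$, and assume one of the following:*

(a) *$X$ contains an isomorphic copy of $c_0$;*

(b) *$X$ is infinite-dimensional, every $X_n$ is separable, and $d_j\le\dim R^j(X)$ for all $j$.*

*Let $x_0\in X$ and $x^*\in X^*$ satisfy $\langle x_0,x^*\rangle=1$. Then $X$ has an equivalent norm, with unit ball $U$, such that the sets $S_n(\mathrm I_U,x^*)$ contain $x_0$, are symmetric about $x_0$, and satisfy (5).*

The choice $d_0=d$, $d_m=1$ and $d_j=0$ otherwise shows that Corollary 4 is sharp for all $d$ and $m$, simultaneously for all $n$. The case $d=0$ shows that Proposition 1 has no counterpart for the higher conjugates.

**Corollary 6** *Let $m\ge1$. Suppose that $X$ contains $c_0$, or that every $X_n$ is separable and $R^m(X)\ne\{\theta\}$. Let $\langle x_0,x^*\rangle=1$. Then there are two equivalent norms, with unit balls $U$ and $U'$, such that $f:=\mathrm I_U$ and $g:=\mathrm I_{U'}$ have the following properties.*

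(i) *$\operatorname{dom}f^*=\operatorname{dom}g^*=X^*$, and $(\partial^r_Lf)^{-1}(x^*)=(\partial^r_Lg)^{-1}(x^*)$ whenever $x^*\in L\subset X^*$.*

(ii) *$S_n(g,x^*)=\{x_0\}$ for all $n$, and $S_n(f,x^*)=\{x_0\}$ for $n\le m$.*

(iii) *$S_{m+1}(f,x^*)$ is a nondegenerate segment with midpoint $x_0$.*

*In particular, $x_0$ is exposed by $x^*$ in $U^{[m]}$ and is not extreme in $U^{[m+1]}$.*

**Proof.** Apply Theorem 5 with $d_m=1$ and all other $d_j=0$ to obtain $U$, and with all $d_j=0$ to obtain $U'$. This gives (ii) and (iii).

By (3), all weak\* cluster points of a net maximizing $x^*$ over $U$ or $U'$ lie in $S_1=\{x_0\}$. Such a net therefore converges weakly to $x_0$. Hence both sets in (i) equal $\{x\in X\mid\langle x-x_0,y^*\rangle=0\text{ for all }y^*\in\operatorname{par}L\}$. ■

We now pass from dimensions to shapes. Write $\langle n\rangle:=\{1,\dots,n\}$.

**Definition 2** *A cosimplicial convex set is a sequence $(K_n)_{n\ge1}$ of nonempty convex subsets of Hausdorff locally convex spaces, together with a continuous affine map $\alpha_*:K_n\to K_m$ for each nondecreasing $\alpha:\langle n\rangle\to\langle m\rangle$, such that $\mathrm{id}_*=\mathrm{id}$ and $(\beta\alpha)_*=\beta_*\alpha_*$.*

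The inclusion $\langle n\rangle\subset\langle n+1\rangle$ has a nondecreasing left inverse. It therefore induces an injection, by which we regard $K_n$ as a subset of $K_{n+1}$. We denote by $K_0$ the possibly empty subset of $K_1$ on which the two maps $\langle1\rangle\to\langle2\rangle$ act in the same way.

**Theorem 7** (i) *Let $X$ be any Banach space, and let $\partial f^*(x^*)\ne\emptyset$. Then the sets $K_n:=S_n$, $n\geq1$, with their norm topologies, form a cosimplicial convex set. Its inclusions are the canonical ones, and $K_0=S_0$.*

(ii) *Conversely, let $X$ contain an isomorphic copy of $c_0$, let $x^*\ne\theta$, and let $(K_n)$ be a cosimplicial convex set whose terms are compact and metrizable. Then $X$ has an equivalent norm, with unit ball $U$, for which there are affine homeomorphisms*
$$K_n\to\big(S_n(\mathrm I_U,x^*),\|\cdot\|\big),\qquad n\ge0,$$
*each extending the preceding one.*

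## 3 Further remarks and comparison with earlier results

We first relate the examples to the continuity assumption used in [3].

**Remark 1** In [3, Corollary 4 and Remark 5], $f^*$ is assumed finite and continuous at some point for a topology $\tau$ compatible with the pair $(X,X^*)$, and the identity $S_1=S_0^{[1]}$ is deduced. Under this assumption all the sets $S_n$ equal $S_0$.

Indeed, each element of $\operatorname{dom}f^{**}$ is bounded above on a nonempty $\tau$-open set, and so belongs to $X$. The sets $H_\varepsilon\cap rB_X$ are then weakly compact, and (7) below gives $H_\varepsilon^{[n]}=H_\varepsilon$.

In Corollary 6, by contrast, $f^*$ is norm continuous everywhere, and $S_n=S_0^{[n]}$ holds precisely for $n\le m$.

**Remark 2** If $z\in S_1\setminus X$, then $j_X^{**}z\in S_2\setminus X_1$. This is the observation behind Dixmier's theorem [5]. When $S_1$ is finite-dimensional, it puts us in the case $m=1$ of Corollary 4. The loss of extremality in Corollary 6 is of the kind found in [7] when $m=1$, and in [9] when $m=2$.

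Among spaces with all duals separable, Corollaries 4 and 6 give an exact criterion for each $m\ge 1$. Under some equivalent norm, a point of $X$ is exposed by an element of $X^*$ in the ball of $X_m$ and is not extreme in the ball of $X_{m+1}$, if and only if $R^m(X)\ne\{\theta\}$.

All degrees of nonreflexivity occur in this class. By [10], every separable Banach space $Y$ is isomorphic to $R(Z)$ for some separable $Z$. If all duals of $Y$ are separable, then so are those of $Z$, because $Z_{n+1}/j_Z^{[n]}(Z_n)\cong Y_n$.

**Remark 3** Theorem 5 needs some assumption on $X$ beyond the inequalities $d_j\le\dim R^j(X)$. Let $X=\ell_1$, suppose that $S_1$ is a singleton, and take the sets $C_k$ of Lemma 8 below. Every sequence with $x_k\in C_k$ is weakly Cauchy, and so converges in norm by Schur's theorem. Hence $\operatorname{diam}C_k\to0$, and all the $S_n$ are singletons, although $R(\ell_1)\ne\{\theta\}$. We do not determine the possible sequences $(d_j)$ for each individual Banach space.

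**Remark 4** Let nondecreasing maps act on $\mathbb R^n$ by pushing measures forward. The probability vectors form a cosimplicial convex set, and so do the sets
$$\Big\{\mu\in\mathbb R^n\ \Big|\ \sum_i\mu_i=0,\ |\mu_1+\dots+\mu_i|\le1\text{ for all }i\Big\}.$$
Thus, in $c_0$, the set $S_{n+1}$ can be an $n$-simplex for every $n$, or an $n$-cube for every $n$.

Theorem 7(i) also imposes restrictions that dimensions do not detect. Suppose that $S_0=S_1=\{o\}$, that $S_2$ is a segment with an endpoint $v\ne o$, and that $\dim S_3=2$. The two nondecreasing surjections $\langle3\rangle\to\langle2\rangle$ define an affine map from $S_3$ into the square $S_2\times S_2$. It sends the images of $v$ under the three increasing injections $\langle2\rangle\to\langle3\rangle$ to $(v,o)$, $(o,v)$ and $(v,v)$. So this map is injective, and its range contains a vertex of the square. Consequently $S_3$ cannot be an elliptic disc.

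**Remark 5** The existence of some $d_j\ge0$ satisfying (5) can also be deduced from Theorem 7(i) and the Dold–Kan correspondence [14, Section 8.4]. The direct proof below identifies $d_j$ in terms of $R^j(X)$, which is needed for Theorem 5.

The proof of Theorem 7(ii) borrows two known devices. One is the evaluation of simplicial data on finite subsets of an ordered set, as in [6]. The other is Schreier's restriction on the length of a tuple in terms of its position.

## 4 Proof of Theorems 3, 5 and 7

By a *chain* in $X$ we mean a decreasing sequence $\mathbf C=(C_k)_{k\ge1}$ of nonempty bounded convex subsets of $X$. Sums, images and inclusions of chains are understood termwise. We put
$$\Lambda_n(\mathbf C):=\bigcap_kC_k^{[n]}.$$
By (1), $\Lambda_0(\mathbf C)=X\cap\Lambda_1(\mathbf C)$. For $n\ge1$ the sets $C_k^{[n]}$ are weak\* compact. Hence $\Lambda_n(\mathbf C)\ne\emptyset$, and (2) yields
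$$\Lambda_n(T\mathbf C)=T^{[n]}\Lambda_n(\mathbf C),\qquad\Lambda_n(\mathbf C+\mathbf D)=\Lambda_n(\mathbf C)+\Lambda_n(\mathbf D)\qquad(n\ge1).\tag{6}$$

The first two lemmas allow us to work with chains instead of functions.

**Lemma 8** *If $S_1\ne\emptyset$, there is a chain $\mathbf C$ in $X$ such that $\dim S_n=\dim\Lambda_n(\mathbf C)$ for all $n\ge1$.*

**Proof.** Let $H$ be a closed convex set that meets the open ball of radius $r$ about $\theta$. Fenchel duality [15, Theorem 2.8.7] gives
$$\sigma_{H\cap rB_X}(y^*)=\min_{w^*\in X^*}\{\sigma_H(y^*-w^*)+r\|w^*\|\}.$$
Every element of $H^{[1]}\cap rB_{X_1}$ is majorized by this function, and so lies in $(H\cap rB_X)^{[1]}$. The opposite inclusion is clear. By iteration,
$$(H\cap rB_X)^{[n]}=H^{[n]}\cap rB_{X_n}.\tag{7}$$

Now take $z\in S_1$ and $r>\|z\|$. Each $H_\varepsilon$ in (3) meets the open ball of radius $r$. Otherwise some functional of norm one would be at least $r$ on $H_\varepsilon$, and hence at $z$.

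Put $C_k:=H_{1/k}\cap rB_X$. Then $\Lambda_n(\mathbf C)=S_n\cap rB_{X_n}$. For $n\ge1$ this set has the same affine hull as $S_n$, because $z\in S_n$ and $\|z\|<r$. ■

**Lemma 9** *Let $\langle x_0,x^*\rangle=1$, and let $\mathbf C$ be a chain in $X$ contained in $\ker x^*$. There is an equivalent norm whose unit ball $U$ satisfies $S_n(\mathrm I_U,x^*)=x_0+\Lambda_n(\mathbf C)$ for all $n\ge0$.*

**Proof.** Choose $\rho>0$ with $\rho\|x^*\|<1/2$, and put
$$F_k:=\bigcup_{i\ge k}\big((1-2^{-i})x_0+C_i\big),\qquad F:=\rho B_X\cup F_1\cup(-F_1),\qquad U:=\overline{\operatorname{co}}F.$$
Then $U$ is the unit ball of an equivalent norm, and $\mathrm I_U^*=\mathrm I_F^*$ is finite everywhere. Moreover $\sigma_F(x^*)=1$ and $(\partial_{2^{-k}}\mathrm I_F)^{-1}(x^*)=F_k$. By (4), $S_n=\bigcap_k(\operatorname{co}F_k)^{[n]}$.

Each of the sets $\operatorname{co}F_k$ and $x_0+C_k$ is contained in the sum of the other and $2^{-k}\|x_0\|B_X$. The conclusion follows from (6) for $n\ge1$, and then for $n=0$ by intersecting with $X$. ■

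Let $q:X_1\to R(X)$ be the quotient map. To a chain $\mathbf C$ in $X$ we associate a chain in $R(X)$ and a sequence of numbers:
$$R\mathbf C:=\big(q(C_k^{[1]})\big)_k,\qquad d_j(\mathbf C):=\dim\Lambda_1(R^j\mathbf C).$$
These objects depend only on the closures of the sets $C_k$. Since $\Lambda_1(R^j\mathbf C)\subset R^j(X)^{**}$, we have $d_j(\mathbf C)\le\dim R^j(X)$ in $\overline{\mathbb N}$.

We shall also use the weak\*-continuous operator $P_X:=(j_{X^*})^*:X_2\to X_1$. The identity $j_Z^*j_{Z^*}=\mathrm{id}_{Z^*}$, applied to $Z=X^*$ and to $Z=X$, gives
$$P_Xj_{X_1}=P_Xj_X^{**}=\mathrm{id}_{X_1}.\tag{8}$$
In particular, $P_X(C^{[2]})\subset C^{[1]}$ for every convex set $C\subset X$.

**Lemma 10** *For every chain $\mathbf C$ and every $n\ge1$,*
$$\dim\Lambda_{n+1}(\mathbf C)=\dim\Lambda_n(\mathbf C)+\dim\Lambda_n(R\mathbf C).$$

**Proof.** Put $V_n:=\operatorname{par}\Lambda_n(\mathbf C)$. We apply (6) to the chain $(C_k^{[1]})_k$ in $X_1$ and get $q^{[n]}\Lambda_{n+1}(\mathbf C)=\Lambda_n(R\mathbf C)$. Thus $q^{[n]}$ maps $V_{n+1}$ onto $\operatorname{par}\Lambda_n(R\mathbf C)$.

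Passing to adjoints preserves short exact sequences of Banach spaces, so $\ker q^{[n]}=j_X^{[n]}(X_n)$. By (1) and (8),
$$j_X^{[n]}V_n\subset V_{n+1},\qquad P_X^{[n-1]}V_{n+1}\subset V_n,\qquad P_X^{[n-1]}j_X^{[n]}=\mathrm{id}_{X_n}.$$
Therefore $V_{n+1}\cap\ker q^{[n]}=j_X^{[n]}V_n$, and this space has the dimension of $V_n$. The rank–nullity theorem finishes the proof. ■

Induction on $n$, using Lemma 10 and Pascal's rule, now gives for every chain
$$\dim\Lambda_{n+1}(\mathbf C)=\sum_{j=0}^n\binom njd_j(\mathbf C).\tag{9}$$

**Proof of Theorem 3.** Combine (9) with Lemma 8. ■

Both constructions below use the following classical fact.

**Lemma 11** *Let $G$ be a weak\* compact and norm separable subset of a dual Banach space. Then its weak\* closed convex hull equals $\overline{\operatorname{co}}\,G$.*

**Proof.** Each point of the weak\* closed convex hull is the weak\* barycenter of a Radon probability measure on $G$. Closed balls are weak\* closed and $G$ is norm separable, so the relatively norm open subsets of $G$ are weak\* Borel. The identity map of $G$ is therefore Bochner integrable. Its integral is the barycenter, and it lies in $\overline{\operatorname{co}}\,G$. ■

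We call a chain $\mathbf C$ *small* if $C_1$ is separable and $\theta\in C_k$ for all $k$. The next lemma shifts the sequence $(d_j)$ by one place.

**Lemma 12** *Let $X^*$ be separable, and let $\mathbf D$ be a small chain in $R(X)$. There is a small chain $\mathbf C$ in $X$ such that $d_0(\mathbf C)=0$ and $d_{j+1}(\mathbf C)=d_j(\mathbf D)$ for all $j\ge0$.*

**Proof.** Let $(x_s^*)$ be dense in $B_{X^*}$. The norm $|z|:=\sum_s2^{-s}|\langle z,x_s^*\rangle|$ induces the weak\* topology on bounded subsets of $X^{**}$.

Choose a sequence $(y_i)$ in $D_1$ and positive integers $\kappa(i)$ such that $\{y_i\mid\kappa(i)=k\}$ is a dense subset of $D_k$ for every $k$. Choose a bounded sequence $(z_i)$ in $X^{**}$ with $qz_i=y_i$. By Goldstine's theorem there is a bounded family $(x_{i,l})_{i,l\ge1}$ in $X$ with $|x_{i,l}-z_i|\le2^{-i-l}$. Put
$$v_{i,l}:=x_{i,l}-x_{i,1},\qquad v_{i,\infty}:=z_i-x_{i,1},\qquad C_k:=\operatorname{co}\{v_{i,l}\mid\kappa(i)\ge k,\ l<\infty\}.$$
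Then $v_{i,1}=\theta$, so $\mathbf C$ is a small chain. Also $|v_{i,l}|\le2^{-i}$ for all $l\le\infty$. Since $\min\{i\mid\kappa(i)\ge k\}\to\infty$ as $k\to\infty$, we obtain $\Lambda_1(\mathbf C)=\{\theta\}$.

For fixed $i$, we have $v_{i,l}\to v_{i,\infty}$ weak\* as $l\to\infty$. Together with the estimate above, this shows that the countable set $G_k:=\{v_{i,l}\mid\kappa(i)\ge k,\ l\le\infty\}$ is weak\* compact. Lemma 11 gives $C_k^{[1]}=\overline{\operatorname{co}}\,G_k$. Finally,
$$qG_k=\{\theta\}\cup\{y_i\mid\kappa(i)\ge k\}$$
is a dense subset of $D_k$. So $R\mathbf C$ and $\mathbf D$ have the same termwise closures. ■

**Lemma 13** *Let $m\ge0$ and $d\in\overline{\mathbb N}$. Suppose that $X$ contains $c_0$, or that every $X_n$ is separable and $d\le\dim R^m(X)$. There is a small chain $\mathbf C$ in $X$ with $d_m(\mathbf C)=d$ and $d_j(\mathbf C)=0$ for $j\ne m$.*

**Proof.** We first check that the numbers $d_j$ are preserved by isomorphic embeddings. Let $T:Y\to X$ be the inclusion of a closed subspace. For $z\in Y^{**}$ and $x\in X$ we have
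$$\operatorname{dist}(x,Y)=\operatorname{dist}(x,Y^{**})\le\|x-z\|,$$
so $\operatorname{dist}(z,Y)\le2\operatorname{dist}(z,X)$. Thus $T^{**}$ induces an isomorphic embedding of $R(Y)$ into $R(X)$. By (2), it sends $R\mathbf C$ to $R(T\mathbf C)$. Iteration and (6) give $d_j(T\mathbf C)=d_j(\mathbf C)$.

We now argue by induction on $m$. For $m=0$, take a constant chain equal to a norm-compact convex set of dimension $d$ that contains $\theta$.

Let $m\ge1$. If every $X_n$ is separable, then so is every $R(X)_n$, as a quotient of $X_{n+1}$. We apply the induction hypothesis in $R(X)$, and then Lemma 12. If $X$ contains $c_0$, the first paragraph allows us to assume $X=c_0$. The same two steps apply, because $c_0^*$ is separable and $R(c_0)=\ell_\infty/c_0$ contains $c_0$. ■

**Proof of Theorem 5.** The hyperplane $Y:=\ker x^*$ satisfies the same assumption, (a) or (b), as $X$; note that $R(Y)\cong R(X)$. For each $m\geq 0$, let $\mathbf C^m$ be the chain in $Y$ given by Lemma 13 with $d=d_m$, scaled so that $C_1^m\subset2^{-m}B_Y$. Put
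$$\mathbf A^M:=\mathbf C^0+\dots+\mathbf C^M,\qquad C_k:=\bigcup_MA_k^M.$$
The union is increasing, so $\mathbf C$ is a chain, and $\mathbf A^M\subset\mathbf C\subset\mathbf A^M+2^{-M}B_Y$.

The operations $R$ and $\Lambda_1$ preserve inclusions, sums and scalar multiples, and they send unit balls into unit balls. Also $\Lambda_1(R^j\mathbf C^m)=\{\theta\}$ for $m\ne j$. Hence, for every $M\ge j$,
$$\Lambda_1(R^j\mathbf C^j)\subset\Lambda_1(R^j\mathbf C)\subset\Lambda_1(R^j\mathbf C^j)+2^{-M}B_{R^j(Y)^{**}}.$$
Letting $M\to\infty$ gives $d_j(\mathbf C)=d_j$.

By (6), the sets $\Lambda_n(\mathbf C-\mathbf C)$ contain $\theta$ and are symmetric, and for $n\ge 1$ they have the same dimensions as $\Lambda_n(\mathbf C)$. It remains to use (9) and to apply Lemma 9 to $\mathbf C-\mathbf C$. ■

**Proof of Theorem 7(i).** The operators $j_X$ and $P_X$ are natural in $X$. They satisfy (8) and also $P_XP_{X_1}=P_XP_X^{**}$, which is the adjoint of $j_{X^{***}}j_{X^*}=j_{X^*}^{**}j_{X^*}$. These are the identities of a monad. The standard construction [11, Sections VII.5 and VII.6] therefore gives a functorial action of the nondecreasing maps on $(X_n)_{n\ge1}$, generated as follows:

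- the injection $\langle n\rangle\to\langle n+1\rangle$ that omits $i$ acts as $(j_{X_{i-1}})^{[n+1-i]}$;
- the surjection $\langle n+1\rangle\to\langle n\rangle$ that takes the value $i$ twice acts as $(P_{X_{i-1}})^{[n-i]}$.

By (1) and (8), for any convex $C\subset X$ these operators send $C^{[n]}$ into $C^{[n+1]}$ and $C^{[n+1]}$ into $C^{[n]}$, respectively. By (3), they restrict to the sets $S_n$. The injection that omits $n+1$ acts as the canonical embedding.

Finally, the two maps $\langle1\rangle\to\langle2\rangle$ act as $j_{X_1}$ and $j_X^{**}$. These agree at $z\in X_1$ if and only if $\varphi(z)=z(\varphi|_X)$ for all $\varphi\in X^{***}$, that is, if and only if $z\in X$. ■

For the remainder of the section we fix $(K_n)$ as in Theorem 7(ii). Choose integers $m_l\ge1$ and continuous affine functions $\varphi_l:K_{m_l}\to[-2^{-l},2^{-l}]$, for $l\ge1$, such that for each $m$ the functions $\varphi_l$ with $m_l=m$ separate the points of $K_m$.

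For $r\ge0$, consider the ordered set of real numbers
$$L_r:=\{-1/i\mid1\le i\le r\}\cup\{1/t\mid t=1,2,\dots\}.$$
For $r\geq1$, define $p_r:\langle r\rangle\to L_r$ by $p_r(i):=-1/i$. The point $-1/i$ will stand for a limit taken in the $i$-th iterated bidual.

Let $\Omega_r^m$ be the set of nondecreasing maps $\beta:L_r\to\langle m\rangle$, with the topology of pointwise convergence. It is compact. It is also countable, since $\beta$ is determined by $m-1$ initial segments of $L_r$. Put
$$\Omega_r:=\bigsqcup_{l\ge1}\{l\}\times\Omega_r^{m_l},\qquad E^r:=C_0(\Omega_r).$$
Then $E^r$ is separable and $(E^r)^{**}=\ell_\infty(\Omega_r)$. On bounded subsets of this bidual, the weak\* topology is the metrizable topology of pointwise convergence.

For $z\in K_n$ and a nondecreasing map $a:\langle n\rangle\to L_r$, define $[z,a]_r\in E^r$ by
$$[z,a]_r(l,\beta):=\varphi_l\big((\beta a)_*z\big).$$
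For $k\ge1$, put
$$G_k^r:=\Big\{[z,a]_r\ \Big|\ n\ge1,\ z\in K_n,\ a:\langle n\rangle\to L_r\text{ nondecreasing},\ a(n)\le\frac1{\max\{k,n\}}\Big\}.$$

Each $\beta\in\Omega^m_r$ extends to $\bar\beta\in\Omega^m_{r+1}$ by
$$\bar\beta\Big(\frac{-1}{r+1}\Big):=\beta(1/t)\quad\text{for all large }t.\tag{10}$$
These extensions are dense in $\Omega^m_{r+1}$. Indeed, given $\gamma\in\Omega^m_{r+1}$, change its values at $1/t$, for $t>N$, to $\gamma(-1/(r+1))$. The resulting maps are of the form $\bar\beta$ and tend to $\gamma$ as $N\to\infty$. Consequently
$$J_r:E^{r+1}\to(E^r)^{**},\qquad(J_rg)(l,\beta):=g(l,\bar\beta),$$
is a linear isometric embedding. If $a$ takes its values in $L_r$, then $J_r[z,a]_{r+1}=[z,a]_r$.

**Lemma 14** *For $r\ge0$ and $k\ge1$, with closures taken in $(E^r)^{**}$, we have*
$$\overline{G_k^r}^{\,w^*}=J_r(G_k^{r+1}),\qquad\bigcap_k\overline{G_k^r}^{\,w^*}=J_r\{[z,p_{r+1}]_{r+1}\mid z\in K_{r+1}\}.$$

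**Proof.** Let $[z,b]_{r+1}\in G_k^{r+1}$. Replace the value $-1/(r+1)$, wherever $b$ takes it, by $1/t$. For large $t$ this gives a nondecreasing map $a_t$ with $[z,a_t]_r\in G_k^r$. By (10), $[z,a_t]_r\to J_r[z,b]_{r+1}$ pointwise. This proves "$\supset$" in the first formula. It also proves it in the second, since $[z,p_{r+1}]_{r+1}$ belongs to every $G_k^{r+1}$.

Conversely, let a sequence $[z_\nu,a_\nu]_r\in G_k^r$, with $z_\nu\in K_{n_\nu}$, converge pointwise to $g$. There are two cases.

Suppose first that $\limsup_\nu a_\nu(n_\nu)>0$. Since $a_\nu(n_\nu)\le1/n_\nu$, we may pass to a subsequence along which $n_\nu=n$ and $a_\nu(n)$ are constant. We may further assume that $z_\nu\to z$ in $K_n$, and that each sequence $(a_\nu(i))_\nu$ either is constant or is positive and tends to $0$. Let $b(i)$ be the constant value in the first event, and $-1/(r+1)$ in the second. Then $b$ is nondecreasing and $b(n)=a_\nu(n)$. By (10), for each $\beta$ we have $\beta a_\nu=\bar\beta b$ for large $\nu$. Hence $g=J_r[z,b]_{r+1}\in J_r(G_k^{r+1})$.

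Suppose next that $\limsup_\nu a_\nu(n_\nu)\le0$, so that the positive values of $a_\nu$ tend to $0$ uniformly. Define nondecreasing maps $\alpha_\nu:\langle n_\nu\rangle\to\langle r+1\rangle$ by $\alpha_\nu(i):=s$ if $a_\nu(i)=-1/s$, and $\alpha_\nu(i):=r+1$ if $a_\nu(i)>0$. By (10), for each $\beta$ we have $\beta a_\nu=\bar\beta p_{r+1}\alpha_\nu$ for large $\nu$. Along a subsequence, $(\alpha_\nu)_*z_\nu$ converges to some $z\in K_{r+1}$. Hence $g=J_r[z,p_{r+1}]_{r+1}$.

This proves the first formula. A point of the intersection in the second formula is the limit of a sequence whose $\nu$-th term lies in $G_\nu^r$. Such a sequence falls under the second case. ■

**Lemma 15** *Let $E:=E^0$ and $C_k:=\overline{\operatorname{co}}\,G_k^0$. There are affine homeomorphisms $h_n:K_n\to(\Lambda_n(\mathbf C),\|\cdot\|)$, $n\ge0$, each extending the preceding one.*

**Proof.** The set $J_r(G_k^{r+1})$ is norm separable, so Lemmas 11 and 14 give
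$$(\overline{\operatorname{co}}\,G_k^r)^{[1]}=J_r(\overline{\operatorname{co}}\,G_k^{r+1}).$$
Define isometric embeddings $\Phi_r$ of $E^r$ into the iterated bidual $E_r$ by $\Phi_0:=\mathrm{id}$ and $\Phi_{r+1}:=\Phi_r^{**}J_r$. By (2) and induction, $\Phi_r(\overline{\operatorname{co}}\,G_k^r)=C_k^{[r]}$.

The intersection in Lemma 14 is convex and weak\* compact. By compactness, any weak\* open half-space that contains it also contains some $G_k^r$. The separation theorem then shows that this intersection equals $\bigcap_k(\overline{\operatorname{co}}\,G_k^r)^{[1]}$. Applying $\Phi_r^{**}$ with $r=n-1$, we obtain
$$\Lambda_n(\mathbf C)=h_n(K_n),\qquad\text{where }h_n(z):=\Phi_n[z,p_n]_n\quad(n\ge1).$$

The map $h_n$ is affine. It is norm continuous because $|\varphi_l|\le2^{-l}$ and there are only finitely many maps $\langle n\rangle\to\langle m_l\rangle$ for each $l$. To see that it is injective, take $\beta\in\Omega_n^n$ with $\beta p_n=\mathrm{id}$; then $[z,p_n]_n(l,\beta)=\varphi_l(z)$ whenever $m_l=n$. Since $K_n$ is compact, $h_n$ is a homeomorphism.

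If $\iota:\langle n\rangle\to\langle n+1\rangle$ is the inclusion, then
$$J_n[\iota_*z,p_{n+1}]_{n+1}=J_n[z,p_n]_{n+1}=[z,p_n]_n.$$
So $h_{n+1}$ extends $h_n$.

It remains to show that $h_1(z)\in E$ if and only if $z\in K_0$. Let $c_i$ denote a map defined on $\langle1\rangle$ with value $i$. Then
$$h_1(z)(l,\beta)=\varphi_l\big((c_{\min\beta})_*z\big).$$
If $z\in K_0$, then $(c_i)_*z\in K_m$ does not depend on $i\in\langle m\rangle$, because any two values $i<i'$ form the range of an increasing map on $\langle2\rangle$. So $h_1(z)$ is constant on each piece of $\Omega_0$, and it belongs to $E$.

Conversely, the constant map $2$ is a limit in $\Omega_0^2$ of maps with minimum $1$. If $h_1(z)$ is continuous, it follows that $\varphi_l((c_1)_*z)=\varphi_l((c_2)_*z)$ whenever $m_l=2$. Hence $z\in K_0$. ■

The last step transfers this chain from $E$ to $X$.

**Proof of Theorem 7(ii).** The space $E$ is the $c_0$-sum of the spaces $C(\Omega_0^{m_l})$. The set $\Omega_0^1$ is a single point. For $m\ge2$, $\Omega_0^m$ is homeomorphic to an infinite closed subset of a finite power of a convergent sequence. It is thus a countable infinite compact space of finite Cantor–Bendixson height, and so $C(\Omega_0^m)\cong c_0$ by [1].

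Choose operators $T_l:C(\Omega_0^{m_l})\to c_0$ of norm at most one that have bounded left inverses. Let $T:E\to Z$ be their direct sum, where $Z\cong c_0$ is the $c_0$-sum of countably many copies of $c_0$.

The projection of $E$ onto its first $N$ summands has the form $W_NT$ for a bounded operator $W_N:Z\to E$. Since $|\varphi_l|\le2^{-l}$, we have $(\mathrm{id}-W_NT)C_1\subset2^{-N}B_E$. By (1),
$$\|w-W_N^{[n]}T^{[n]}w\|\le2^{-N}\qquad\text{for all }w\in C_1^{[n]}.$$
Therefore $T^{[n]}$ is injective on $C_1^{[n]}$. Moreover, if $w\in C_1^{[1]}$ and $T^{[1]}w\in Z$, then $w\in E$. By (6) and Lemma 15, the maps $T^{[n]}h_n$ are affine homeomorphisms of $K_n$ onto $\Lambda_n(T\mathbf C)$ for all $n\ge0$, each extending the preceding one.

Finally, $\ker x^*$ contains a copy of $c_0$, so there is an isomorphic embedding $V:Z\to X$ with range in $\ker x^*$. Each $V^{[n]}$ is an isomorphic embedding, and $V^{[1]}w\in X$ only if $w\in Z$. Hence the conclusion of the preceding paragraph also holds for the chain $VT\mathbf C$. Choose $x_0$ with $\langle x_0,x^*\rangle=1$ and apply Lemma 9 to this chain. The required maps are $z\mapsto x_0+(VT)^{[n]}h_n(z)$. ■
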